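# A Short Stability Proof for Self-Triggered Distributed Model Predictive Control with Stepwise Triggering Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Chen's stability theorem for self-triggered distributed model predictive control with synchronization parameters. The setting is Chen's: the Lipschitz, terminal and feasibility conditions hold, the initial cost is bounded, and every executed step passes the triggering test, as the original proof requires. Each agent then reaches its terminal region within an explicit time and is input-to-state stable (ISS). One perturbation lemma bounds the number of optimizations, and ISS follows from this count without an ISS-Lyapunov function. The same argument gives ISS under the triggering formula as originally printed, which certifies only the last step of each phase. An example shows that finite-time entry is false under that formula.

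*Index Terms:* Distributed model predictive control, self-triggered control, input-to-state stability, dual-mode control.

## I. Introduction

Distributed model predictive control (DMPC) coordinates constrained agents at the price of repeated optimization and communication. Both costs can be reduced. In [2], agents exchange a scalar synchronization parameter in place of their states. In [3] and [4], a disturbed nonlinear system chooses its next optimization time in advance. In [5], such self-triggering is applied to linear agents with coupled constraints.

Chen [1] combines the two ideas. The main result, [1, Theorem 3], states that each closed-loop agent is input-to-state stable (ISS) and enters its terminal region in finite time. Its proof uses a Gronwall lemma, treats the first and later open-loop steps separately through five remainder terms, and distinguishes four triggering cases. It then appeals to [6] for ISS and to [7] for finite-time entry.

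This paper proves the theorem by counting optimizations, and it invokes no result from [1] or elsewhere. The ideas have precedents:

- The algorithm, the candidate inputs and the constants $\psi(j)$ are those of [1].
- Lipschitz constraint tightening with nested terminal sets goes back to [8].
- Finite-time entry by cost decrease is the dual-mode argument of [7], used for self-triggered control in [9].
- That an enforced decrease can replace optimality is the principle of [10].
- The closest precedent for passing from finite-time entry to ISS is the dual-mode analysis of min–max control in [11], which starts from a practical-stability estimate. Here the state constraint makes such an estimate unnecessary.

The contributions are the following. (1) One lemma, valid for every open-loop step, supplies all feasibility and cost estimates. (2) Under the conditions of [1] and a bound on the initial cost, one inequality yields both conclusions of the theorem when every executed step passes its test. No further smallness condition is placed on the disturbance. (3) The triggering formula printed in [1] differs from the rule analyzed there. For the printed formula, ISS is proved and finite-time entry is disproved.

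*Notations:* $\mathbb N_{[i,j]}$ is the set of integers from $i$ to $j$. The norm $\|\cdot\|$ is Euclidean, $\|x\|_P^2=x^TPx$, and $\|d\|_\infty=\sup_k\|d(k)\|$. For sets, $A\ominus B=\{x:x+B\subseteq A\}$. Empty sums are zero. The analysis concerns one agent at a time, so the agent index is dropped.

## II. Preliminaries and Problem Statements

### A. Problem Formulation

The tracking error of an agent obeys
$$e(k+1)=f(e(k),u(k))+d(k),\qquad \|d(k)\|\le\eta, \tag{1}$$
with constraints $e(k)\in\mathbb E$ and $u(k)\in\mathbb U$. Fix positive definite matrices $Q,R,P$, a gain $K$, a horizon $N$ and radii $0<\varepsilon<\varepsilon_r$. Write
$$\ell(e,u)=\|e\|_Q^2+\|u\|_R^2,\qquad Q^*=Q+K^TRK,$$
$$\Omega(r)=\{e:\|e\|_P\le r\},\qquad p=\sqrt{\lambda_{\max}(P)}.$$

The next two assumptions are those of [1], with the Lipschitz constants stated as they are used there.

**Assumption 1.** For each $u\in\mathbb U$, the map $e\mapsto f(e,u)-e$ is $L_g$-Lipschitz on $\mathbb E$. The map $e\mapsto f(e,Ke)-e$ is $L_\kappa$-Lipschitz on $\Omega(\varepsilon_r)$. The forms $\|\cdot\|_Q^2$, $\|\cdot\|_{Q^*}^2$, $\|\cdot\|_P^2$ have Lipschitz constants $L_Q$, $L_{Q^*}$, $L_P$ on $\mathbb E$.

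Thus $f(\cdot,u)$ and $e\mapsto f(e,Ke)$ have Lipschitz constants $a=1+L_g$ and $b=1+L_\kappa$ on these sets. A positive definite form is Lipschitz only on bounded sets, so $D=\sup_{e\in\mathbb E}\|e\|_P$ is finite.

**Assumption 2.** Every $e\in\Omega(\varepsilon_r)$ satisfies $Ke\in\mathbb U$ and
$$\ell(e,Ke)+\|f(e,Ke)\|_P^2\le\|e\|_P^2. \tag{2}$$

Since $\ell(e,Ke)=\|e\|_{Q^*}^2$, it follows that on $\Omega(\varepsilon_r)$
$$\|f(e,Ke)\|_P\le\beta\|e\|_P,\qquad \beta=\sqrt{1-\lambda_{\min}(Q^*)/\lambda_{\max}(P)}<1. \tag{3}$$

**Definition 1.** The closed loop is ISS if there are a $\mathcal{KL}$ function $\xi$ and a $\mathcal K$ function $\zeta$ such that $\|e(k)\|\le\xi(\|e(0)\|,k)+\zeta(\|d\|_\infty)$ for all $k$, all feasible initial states and all disturbances allowed in (1).

### B. Optimal Control Problem

At a triggering instant $k$, a *plan* $v=(v_0,\dots,v_{N-1})$ has predictions $z_0=e(k)$, $z_{\tau+1}=f(z_\tau,v_\tau)$ and cost
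$$H(e(k),v)=\sum_{\tau=0}^{N-1}\ell(z_\tau,v_\tau)+\|z_N\|_P^2 .$$
The synchronization parameter follows $s(k+1)=s(k)+T[Yu(k)+Zu_r(k)]$, with sampling period $T$, weights $Y,Z$ and reference input $u_r$. Let $s_\tau$ be its prediction under $v$, and let $\hat s_{l,\tau}$ be the estimate for neighbor $l$. The optimal control problem (OCP) minimizes
$$J=H(e(k),v)+\sum_{\tau=0}^{N-1}\sum_l\rho_l\,|s_\tau-\hat s_{l,\tau}|^2$$
subject to
$$v_\tau\in\mathbb U,\quad z_\tau\in\mathbb E\ominus\Lambda(\tau)\quad(\tau\in\mathbb N_{[0,N-1]}),\qquad z_N\in\Omega(\varepsilon), \tag{4}$$
$$H(e(k),v)\le\phi. \tag{5}$$
Here $\Lambda(\tau)=\Omega(p\eta\tau a^{\tau-1})$. The bound $\phi$ comes from the preceding phase through (8) below, and (5) is absent at $k=0$.

**Assumption 3.** The OCP is feasible at $k=0$, and $\Omega(\varepsilon_r)\subseteq\mathbb E\ominus\Lambda(N)$. The radii $r_j=\varepsilon+p\eta\sum_{i=1}^ja^{N-i}$ satisfy
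$$r_N\le\varepsilon_r,\qquad \beta^jr_j\le\varepsilon\quad(j\in\mathbb N_{[1,N]}). \tag{6}$$

These are the hypotheses of [1, Theorem 2]; (6) restates conditions (11) and (12) of [1].

Throughout, $\bar H$ is an upper bound for the cost $H$ of the plan chosen at $k=0$. ISS uses one such bound for all initial states. It exists whenever $\mathbb U$ is bounded. It also follows from the estimate $H\le\bar\alpha(\|e\|)$, with $\bar\alpha\in\mathcal K_\infty$, that the proof in [1] takes for granted.

**Remark 1.** The proofs use only that each chosen plan satisfies (4) and (5). They therefore cover arbitrary neighbor estimates and feasible suboptimal plans.

## III. Self-Triggering Mechanism

Consider one open-loop *phase*, and shift time so that it starts at $0$. The agent holds a plan $v$ satisfying (4) and applies its first $m$ inputs, where $m\in\mathbb N_{[1,N]}$. *Step $j$* is the transition from time $j-1$ to time $j$. Put $\ell_j=\ell(e(j),v_j)$.

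Extend the plan to a policy by setting $\pi_t(x)=v_t$ for $t<N$ and $\pi_t(x)=Kx$ for $t\ge N$. For $j\in\mathbb N_{[0,m]}$, run this one policy from the true state at time $j$:
$$x^j_j=e(j),\qquad x^j_{t+1}=f(x^j_t,\pi_t(x^j_t))\quad(t\ge j).$$
The first $N$ inputs of this run form the *candidate at time $j$*. Let $V_j$ be its cost $H$, so that $V_0$ is the cost of $v$. Consecutive runs differ by a single disturbance:
$$x^j_j=x^{j-1}_j+d(j-1). \tag{7}$$
In this notation, the bound that [1] imposes on the next OCP is
$$\phi=V_{m-1}-\ell_{m-1}+\psi(m)\eta, \tag{8}$$
where
$$\psi(j)=L_Q\sum_{i=0}^{N-j-1}a^i+L_{Q^*}a^{N-j}\sum_{i=0}^{j-2}b^i+L_Pa^{N-j}b^{j-1}.$$

**Lemma 1.** *Under Assumptions 1–3, for each $j\in\mathbb N_{[1,m]}$ the candidate at time $j$ satisfies (4), and*
$$V_j\le V_{j-1}-\ell_{j-1}+\psi(j)\|d(j-1)\|. \tag{9}$$

*Proof.* We first show by induction that, for $0\le j\le m$ and $j\le t\le N$,
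$$\|x^j_t-z_t\|\le\eta\sum_{i=1}^ja^{t-i}. \tag{10}$$
This is trivial at $(j,t)=(0,0)$. Suppose it holds at $(j,t)$ with $t<N$. Since $ja^{t-1}+(t-j)a^{t-j-1}\le ta^{t-1}$,
$$x^j_t+\Lambda(t-j)\subseteq z_t+\Lambda(t)\subseteq\mathbb E. \tag{11}$$
Both $x^j_t$ and $z_t$ thus lie in $\mathbb E$, so applying $v_t$ multiplies their distance by at most $a$. This gives (10) at $(j,t+1)$. For $j<m$, equation (7) carries (10) from $(j,j+1)$ to $(j+1,j+1)$, which closes the induction.

At $t=N$, (10) gives $\|x^j_N\|_P\le r_j\le\varepsilon_r$. By (3) and (6), the run then stays in $\Omega(\varepsilon_r)\subseteq\mathbb E\ominus\Lambda(N)$, uses inputs in $\mathbb U$, and satisfies $\|x^j_{N+j}\|_P\le\beta^jr_j\le\varepsilon$. Together with (11), this proves (4).

For a run $x$, put
$$W(x)=\sum_{t=j}^{N+j-2}\ell(x_t,\pi_t(x_t))+\|x_{N+j-1}\|_P^2 .$$
Then $V_{j-1}-\ell_{j-1}=W(x^{j-1})$ by definition, and $V_j\le W(x^j)$ by (2). By (7), the distance between these two runs is at most $a^{t-j}\|d(j-1)\|$ for $j\le t\le N$, and at most $a^{N-j}b^{t-N}\|d(j-1)\|$ for $t\ge N$. The terms of $W$ have Lipschitz constant $L_Q$ for $t<N$, then $L_{Q^*}$ for $N\le t\le N+j-2$, and finally $L_P$. Summing gives $W(x^j)-W(x^{j-1})\le\psi(j)\|d(j-1)\|$. ∎

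Fix $\sigma\in(0,1)$. Following [1], step $j$ *passes its test* if $\psi(j)\eta\le\sigma B_j$, where $B_1=\ell_0$ and
$$B_j=\lambda_{\min}(Q)\big(\max\{0,\|z_{j-1}\|-ja^{j-1}\eta\}\big)^2+\|v_{j-1}\|_R^2\qquad(j\ge2).$$
For an executed step, (10) at $(j-1,j-1)$ gives $B_j\le\ell_{j-1}$. If the step passes, then
$$\psi(j)\eta\le\sigma\ell_{j-1}. \tag{12}$$

Two rules for choosing $m$ occur in [1].

- **Stepwise rule.** Take the largest $m$ such that steps $1,\dots,m$ all pass. This is the rule analyzed in [1], whose proofs apply the test at every executed step through inequalities (18) and (23) of that paper.
- **Printed rule.** Take $m=1$ if step 1 passes, and otherwise take the largest passing index in $\mathbb N_{[2,N]}$. This is formula (14) of [1], whose additional cap $\bar m_f$ equals $N$ by (6).

The hypothesis in [1, Theorem 3] that the triggering theorem holds is understood to mean that the rule returns a value at every triggering instant. Example 2 shows that such a hypothesis is needed.

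**Algorithm 1** (dual-mode scheme of [1]). At a sampling instant $k$:

1. If $e(k)\in\Omega(\varepsilon_r)$, apply $Ke(k)$ and sample again at $k+1$. This is the *local mode*.
2. Otherwise solve the OCP, choose $m$, broadcast the predicted synchronization parameters, apply $v_0,\dots,v_{m-1}$, and sample again at $k+m$.

## IV. Feasibility and Stability Analysis

Feasibility does not depend on the triggering rule.

**Theorem 1.** *Let Assumptions 1–3 hold, and let the phase lengths in $\mathbb N_{[1,N]}$ be arbitrary. Then every OCP met by Algorithm 1 is feasible, and $e(k)\in\mathbb E$ and $u(k)\in\mathbb U$ for all $k$. The local mode, once started, is never left.*

*Proof.* By Lemma 1, the states in a phase lie in $\mathbb E$, and the candidate at time $m$ satisfies (4) and $V_m\le\phi$. Feasibility follows by induction on the phases. In the local mode, (3) gives
$$\|e(k+1)\|_P\le\beta\|e(k)\|_P+p\|d(k)\|. \tag{13}$$
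By (6), $p\eta\le r_1-\varepsilon\le(1-\beta)r_1\le(1-\beta)\varepsilon_r$. Hence the state remains in $\Omega(\varepsilon_r)\subseteq\mathbb E$, where $Ke\in\mathbb U$. ∎

For the stability theorem, fix $\theta\in(\beta,1)$ and put
$$c=\frac{(1-\sigma)\lambda_{\min}(Q)\varepsilon_r^2}{2\lambda_{\max}(P)},\qquad \Psi=\sum_{j=1}^N\psi(j),\qquad k^*=\frac{N\bar H}{c},\qquad \gamma=\frac{p}{1-\beta}+\frac{D\Psi}{c}.$$

**Theorem 2.** *Let Assumptions 1–3 hold, let $e(0)\in\mathbb E\setminus\Omega(\varepsilon_r)$, and let the first plan have cost at most $\bar H$. Then Algorithm 1 has the following properties.*

*(a) If the last step of every phase passes its test, as under either rule, then the closed loop is ISS, with*
$$\|e(k)\|_P\le\frac{D}{\varepsilon_r}\,\theta^{k-k^*}\|e(0)\|_P+\gamma\|d\|_\infty\qquad(k\ge0). \tag{14}$$

*(b) If every executed step passes its test, as under the stepwise rule, then also $e(k)\in\Omega(\varepsilon_r)$ for all $k\ge k^*$.*

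*(c) For arbitrary phase lengths, (14) holds with $\eta$ in place of $\|d\|_\infty$.*

Parts (a) and (b) are the two conclusions of [1, Theorem 3].

*Proof.* Let $w=\|d\|_\infty$ in (a), $w=0$ in (b), and $w=\eta$ in (c). In any phase, adding (9) for $j<m$ to (8) gives
$$0\le V_m\le\phi\le V_0+\sum_{j=1}^m\big(\psi(j)w_j-\ell_{j-1}\big),$$
where $w_j=\|d(j-1)\|$ for $j<m$ and $w_m=\eta$. A passing step has $\psi(j)w_j\le\sigma\ell_{j-1}$ by (12), and every other step has $w_j\le w$. The phase starts outside $\Omega(\varepsilon_r)$, so $(1-\sigma)\ell_0\ge2c$. Therefore
$$0\le\phi\le V_0-2c+\Psi w. \tag{15}$$

If $\Psi w>c$, which cannot happen in (b), the state constraint alone gives $\|e(k)\|_P\le D\le\gamma w$ for all $k$, as required.

If $\Psi w\le c$, then (15) and (5) show that every phase lowers the nonnegative cost bound by at least $c$. There are thus at most $\bar H/c$ phases, and the local mode starts at some time $k_0\le k^*$. With Theorem 1, this proves (b). Use $\|e(k)\|_P\le D$ up to time $k_0$ and iterate (13) afterwards to obtain
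$$\|e(k)\|_P\le D\theta^{k-k^*}+\frac{p}{1-\beta}\|d\|_\infty\qquad(k\ge0).$$
Since $\|e(0)\|_P>\varepsilon_r$ and $\|d\|_\infty\le\eta$, this proves (a) and (c). ∎

**Remark 2.** The dissipation inequalities in [1] contain the design bound $\eta$, which corresponds to part (c). Part (a) involves the actual disturbance, as Definition 1 requires. Finite-time entry in part (b) needs no uniform cost bound, since $\bar H$ may be taken to be the cost of the first plan.

## V. Illustrative Examples

Two scalar examples show that the test hypotheses in Theorem 2 cannot be dropped. In both, $T=Y=Z=1$. The only neighbor rests at $e=0$, $s=0$ with zero reference and no disturbance, so $\hat s\equiv0$.

**Example 1 (the printed rule does not ensure entry).** Take
$$f(e,u)=2e+u,\quad N=3,\quad Q=1,\quad R=2,\quad K=-2,\quad P=Q^*=9,$$
$$\mathbb E=[-42,42],\quad \mathbb U=[-50,50],\quad \eta=1,\quad \varepsilon=12,\quad \varepsilon_r=33,\quad \sigma=0.999,\quad \rho=1.$$
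Then $a=b=2$, $\beta=0$, $r_3=33$, $\Omega(\varepsilon_r)=[-11,11]$ and $\Lambda(3)=[-12,12]$. With $L_Q=84$ and $L_{Q^*}=L_P=756$,
$$(\psi(1),\psi(2),\psi(3))=(3276,\,4620,\,5292).$$

Let $e(0)=14$, $s(0)=7$ and $d\equiv1$. Let $u_r(k)=-208$ for even $k$ and $u_r(k)=253$ for odd $k$. The plan $v=(0,-45,-18)$ has
$$z=(14,28,11,4),\qquad (s_0,s_1,s_2)=(7,-201,7),\qquad H=5943.$$
It satisfies (4), so Assumptions 1–3 hold. At $v$, the gradient of $H$ is $(388,-14,0)$ and that of the synchronization term is $(-388,14,0)$. As $J$ is strictly convex, $v$ is the unique minimizer.

Here $(B_1,B_2,B_3)=(196,4626,648)$, so only step 2 passes and the printed rule returns $m=2$. This gives $e(1)=29$, $e(2)=14$ and $s(2)=7$. The candidate at time 1 has states $(29,13,8,0)$ and inputs $(-45,-18,-16)$. Hence $V_1-\ell_1=1393$ and $\phi=6013\ge5943$, so the same plan is feasible and optimal at time 2. The error alternates between $14$ and $29$ forever and never enters $\Omega(\varepsilon_r)$.

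**Example 2 (no test passes).** Suppose that the agent takes $m=1$ whenever no step passes. Take
$$f(e,u)=u,\quad N=2,\quad Q=R=P=1,\quad K=0,\quad \mathbb E=\mathbb U=[-2,2],$$
$$\eta=\tfrac16,\quad \varepsilon=\tfrac14,\quad \varepsilon_r=\tfrac34,\quad \rho=2.$$
Let $e(0)=1$, $s(0)=-1$, $u_r\equiv-1$ and $d\equiv0$. Assumptions 1–3 hold with $a=b=2$, $\beta=0$ and $L_Q=L_{Q^*}=L_P=4$, and $\psi(1)\eta=\psi(2)\eta=2$.

The objective $J=3+2v_0^2+2v_1^2+2(v_0-2)^2$ is minimized at the feasible plan $v=(1,0)$, where $H=3$. Since $(B_1,B_2)=(2,\tfrac19)$, both tests fail for every $\sigma<1$. One step later, $(e,s)=(1,-1)$ again and $\phi=3-2+2=3$, so the plan repeats. Thus $e\equiv1$ with zero disturbance, and both ISS and finite-time entry fail.

## VI. Conclusions

Under the conditions of [1], with bounded initial cost and the stepwise rule, an agent solves at most $\bar H/c$ optimization problems. Finite-time entry follows immediately, and ISS follows from the state constraint and the contraction of the local controller. Under the printed rule, ISS still holds but finite-time entry can fail, so that conclusion of [1, Theorem 3] should be read with the stepwise rule.

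## References

[1] Q. Chen, "Self-triggered distributed model predictive control with synchronization parameter interaction," arXiv:2405.11006, 2024.

[2] D. Qin, Z. Jin, A. Liu, W.-A. Zhang, and L. Yu, "Event-triggered distributed predictive cooperation control for multi-agent systems subject to bounded disturbances," *Automatica*, vol. 157, 111230, 2023.

[3] Z. Sun, L. Dai, K. Liu, D. V. Dimarogonas, and Y. Xia, "Robust self-triggered MPC with adaptive prediction horizon for perturbed nonlinear systems," *IEEE Transactions on Automatic Control*, vol. 64, no. 11, pp. 4780–4787, 2019.

[4] H. Xie, L. Dai, Y. Luo, and Y. Xia, "Robust MPC for disturbed nonlinear discrete-time systems via a composite self-triggered scheme," *Automatica*, vol. 127, 109499, 2021.

[5] Z. Li, C. Ma, and H. Xu, "Robust self-triggered DMPC for linear discrete-time systems with local and global constraints," arXiv:2012.08872, 2020.

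[6] Z.-P. Jiang and Y. Wang, "Input-to-state stability for discrete-time nonlinear systems," *Automatica*, vol. 37, no. 6, pp. 857–869, 2001.

[7] H. Michalska and D. Q. Mayne, "Robust receding horizon control of constrained nonlinear systems," *IEEE Transactions on Automatic Control*, vol. 38, no. 11, pp. 1623–1633, 1993.

[8] D. Limón Marruedo, T. Álamo, and E. F. Camacho, "Input-to-state stable MPC for constrained discrete-time nonlinear systems with bounded additive uncertainties," in *Proc. 41st IEEE Conference on Decision and Control*, 2002.

[9] K. Hashimoto, S. Adachi, and D. V. Dimarogonas, "Self-triggered model predictive control for nonlinear input-affine dynamical systems via adaptive control samples selection," arXiv:1603.03677, 2016.

[10] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Transactions on Automatic Control*, vol. 44, no. 3, pp. 648–654, 1999.

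[11] M. Lazar, D. Muñoz de la Peña, W. P. M. H. Heemels, and T. Alamo, "On input-to-state stability of min–max nonlinear model predictive control," *Systems & Control Letters*, vol. 57, no. 1, pp. 39–48, 2008.
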